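\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Mp}{\mathcal M_p}
\newcommand{\JOA}{J_*^{\mathrm{OA}}}
\newcommand{\Erank}{\mathrm{Err}^{\mathrm{rank}}}
\newcommand{\Esel}{\mathrm{Err}^{\mathrm{sel}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Learning from Choice-Based Feedback on a Fixed Budget:\\ The Exact Error Exponent for Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A company shows adaptively chosen assortments of $K$ items to exactly $T$ customers and records their choices. It knows only that, in every assortment, a worse item is at most $p$ times as likely to be chosen as a better one. The fixed-budget version of this problem was left open by Yang and Feng. We determine the minimax error exponent of full-ranking identification exactly, for every $K$, every $p$, and every display capacity. The exponent is attained by a deterministic policy, \textsc{Block Verification}, which uses $O(K^2)$ operations per customer and does not need to know $T$. For unrestricted displays, we reduce the exponent to one explicit scalar equation. Its solution changes structure as the noise grows, which does not happen under fixed confidence. For best-item identification with unrestricted displays, we give a polynomial-time policy whose exponent is at least $1-\sqrt p/16$ times the optimal exponent for two items, however large $K$ is.
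\end{abstract}

\section{Introduction}

Firms often learn what customers want by showing them a few alternatives and asking them to pick one. In many such studies the sample size is settled in advance: a panel has been paid for, or a product vote closes on a given date. The firm can still decide what each respondent sees. Its aim is to make a wrong conclusion as unlikely as possible when the respondents run out.

\citet{FCR} introduced a nonparametric model for this kind of feedback, the $p$-Separable family. Within it, \citet{YF} designed simple nested policies for finding the best item and the full ranking. They proved that these policies are worst-case asymptotically optimal under \emph{fixed confidence}, where the sample size is random and only its mean is controlled. The first open direction they list is the \emph{fixed-budget} problem.

The two formulations need different ideas. A fixed-confidence policy may keep sampling after misleading data, and its expected cost is governed by typical data. Under a fixed budget, rare misleading data are the whole source of error, and the policy must respond well to all of them. For this reason, exact fixed-budget exponents are seldom known for adaptive experiments with more than two hypotheses. We show that ranking from choices, with $K!$ composite hypotheses and exponentially many experiments, can be solved exactly.

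\subsection{Summary of Contributions}

Our results are expressed through the function
\begin{equation}\label{eq:h}
h(x):=\log\frac{1+p}{p^{x}+p^{1-x}},\qquad x\in[0,1].
\end{equation}
With two items, the optimal exponent is the Chernoff information $h(1/2)$.

\begin{enumerate}[label=(\roman*)]
\item \emph{The exact exponent for ranking.} If displays hold at most $\kappa$ items, the minimax probability of reporting a wrong ranking is $\exp(-J_\kappa T+O(\sqrt T))$, where $J_\kappa$ is the value of the $K$-variable program~\eqref{eq:J}. Theorem~\ref{thm:upper} gives a policy attaining this rate without knowledge of $T$. Theorem~\ref{thm:lower} gives the matching lower bound for all policies, including those that know $T$.

\item \emph{An explicit solution for unrestricted displays.} Theorem~\ref{thm:explicit} solves the program for $\kappa=K$. For fixed $p$ and large $K$, the solution has the nested structure found by \citet{YF}, and $J_K$ is asymptotic to their fixed-confidence rate. For even $K$ and $p$ near one, the solution breaks into disjoint pairs and $J_K=h(2/(K+2))$.

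\item \emph{Selecting among $K$ items is almost as easy as among two.} With unrestricted displays, the best-item exponent lies between $(1-\sqrt p/16)\,h(1/2)$ and $h(1/2)$ for every $K$; see Theorem~\ref{thm:select}. With pairs only, it equals $h(1/K)$, which is of order $1/K$; see Corollary~\ref{cor:pairs}. We do not determine the exact best-item exponent for $\kappa\ge3$.
\end{enumerate}

\head{Methodological Innovations.} Our policies run an online learner that predicts the rank of the chosen item. We constrain it to compete with every ranking that \emph{contradicts} the current answer. We then choose a display on which this prediction does measurably worse than the true ranking, for every instance of the model. A wrong answer therefore requires a large deviation. Predictions need not be transitive, so no search over rankings is required.

The lower bound changes measure twice, at a stopping time. The first measure keeps $K$ rankings plausible at once, and the second erases the weakest piece of evidence the policy has collected. The two bounds lead to the same program.

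\subsection{Literature Review}

The model and the Ordinal Attraction instances used in our lower bounds are due to \citet{FCR}. \citet{YF} found the worst-case fixed-confidence rate for ranking with unrestricted displays,
\[
\JOA=\log(1/p)\,\frac{1-p}{K-1+p},
\]
and came within a factor $1+p$ of optimality under capacity constraints. Checking a candidate ranking through its adjacent pairs is an idea we take from their \textsc{Nested Sort-and-Verify} policy.

For fixed-length adaptive testing, \citet{Hayashi} and \citet{NAV} solved the case of two hypotheses, and the latter gave bounds for more. \citet{KTH} characterized minimax exponents by a limit of multistage optimization problems. \citet{Vijayan} expressed this limit, for finitely many simple hypotheses, through a Hamilton--Jacobi--Isaacs equation with one state variable per hypothesis. That paper also proposed an efficient policy based on approachability, without a proof of optimality. Our rates $\Lambda_{a,b}$ are instances of the weighted Chernoff quantities in its Hamiltonian. Applying that characterization here would mean solving an equation in $K!$ state variables, even for the Ordinal Attraction instances alone. For bandits, \citet{KJH} give budget-free policies that are minimax optimal up to a constant factor. \citet{Degenne} and \citet{Goldberger} show that no policy is optimal on all instances at once, which motivates the minimax criterion.

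The case $\kappa=2$ is noisy sorting and maximum finding \citep{Feige}. \citet{GuXu} found sharp constants for sorting as $K\to\infty$. \citet{Zhu} studied the dependence on the error probability and left matching fixed-length bounds open. The use of a geometric mean of more than two likelihoods goes back to the work of \citet{Berlekamp} on feedback coding, whose zero-rate exponent is $h(1/3)$. We also use two standard tools: follow-the-regularized-leader \citep{Shalev} and uncrossing \citep{Jain}.

\section{Problem Setup and Preliminaries}\label{sec:setup}

\noindent\textbf{Preferences and Choice-Based Feedback.} There are $K\ge2$ items, $[K]=\{1,\dots,K\}$. A ranking $\sigma$ places item $i$ in position $\sigma(i)$, with position $1$ the best. Given a capacity $2\le\kappa\le K$, a display is a set $S\subseteq[K]$ with $2\le|S|\le\kappa$. A customer shown $S$ chooses $x\in S$ with probability $f(x|S)$.

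\begin{definition}[$p$-Separable family]
Fix $p\in(0,1)$. A preference $f$ belongs to $\Mp$ if every $f(\cdot|S)$ is a probability distribution with support $S$, and there is a ranking $\sigma_f$ such that $f(j|S)\le p f(i|S)$ whenever $i,j\in S$ and $\sigma_f(i)<\sigma_f(j)$.
\end{definition}

\head{Problem Formulation.} In round $t=1,\dots,T$, a policy chooses a display $S_t$ based on the past, possibly at random, and observes $X_t\sim f(\cdot|S_t)$. It then reports an answer. The parameter $p$ is known. Let
\[
\Erank_\kappa(T):=\inf_{\text{policies}}\ \sup_{f\in\Mp}\PP_f(\text{the reported ranking is not }\sigma_f),
\]
and define $\Esel_\kappa(T)$ in the same way for the best item $\sigma_f^{-1}(1)$.

\head{Soft Rankings.} A \emph{soft ranking} $s$ consists of numbers $s(i,j)\in[0,1]$, $i\ne j$, with $s(i,j)+s(j,i)=1$. We read $s(i,j)$ as the weight on the statement ``$j$ is better than $i$.'' Soft rankings form a cube with coordinates $(s(i,j))_{i<j}$, and we identify each ranking with the corresponding vertex. Define
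\[
r_s(x|S):=\sum_{y\in S\setminus\{x\}}s(x,y),\qquad F_S(s):=\sum_{x\in S}p^{r_s(x|S)},\qquad Z_n:=1+p+\dots+p^{n-1}.
\]
For a ranking $\sigma$, the number $r_\sigma(x|S)$ counts the displayed items better than $x$. The \emph{Ordinal Attraction} (OA) instance with ranking $\sigma$ is $f_\sigma^{\mathrm{OA}}(x|S)=p^{r_\sigma(x|S)}/Z_{|S|}$. It belongs to $\Mp$.

\begin{definition}[Safe display]\label{def:safe}
Let $\rho\in(0,1)$. A display $S$ is \emph{$\rho$-safe} for $s$ if
\begin{equation}\label{eq:safe}
\sum_{x\in A}p^{r_s(x|S)}\le\rho Z_{|A|}\qquad\text{for every nonempty }A\subseteq S.
\end{equation}
\end{definition}

\head{Other Notations.} Let $w_t(i,j)$ count the rounds up to $t$ in which both $i$ and $j$ were displayed and $i$ was chosen. Put
\begin{equation}\label{eq:Psi}
\Psi_t(s):=\sum_{i\ne j}w_{t-1}(i,j)\,s(i,j)+\beta_t\sum_{i<j}\big(s(i,j)-\tfrac12\big)^2,\qquad \beta_t:=\frac{2\sqrt{\kappa t}}{K}.
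\end{equation}
We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. The function $h$ is concave, symmetric about $1/2$, and strictly increasing on $[0,1/2]$, with $h(0)=0$.

\section{The Learning-to-Rank (Full-Ranking Identification) Problem}

Section~\ref{sec:BV} defines the hardness quantity and the policy. Section~\ref{sec:analysis} states the matching bounds. Section~\ref{sec:explicit} evaluates the exponent for unrestricted displays, and Section~\ref{sec:discussion} compares it with the fixed-confidence rate.

\subsection{The \textsc{Block Verification} Algorithm}\label{sec:BV}

\noindent\textbf{The Hardness Quantity.} A \emph{block} is a set of positions $[a,b]=\{a,\dots,b\}$ with $1\le a<b\le K$. It is \emph{admissible} if $b-a+1\le\kappa$. For weights $\mu=(\mu_1,\dots,\mu_{K-1})$, let
\begin{equation}\label{eq:F}
F_{a,b}(\mu):=p^{\mu_a}+\sum_{a<i<b}p^{\,i-a+\mu_i-\mu_{i-1}}+p^{\,b-a-\mu_{b-1}},\qquad
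\Lambda_{a,b}(\mu):=\log\frac{Z_{b-a+1}}{F_{a,b}(\mu)},
\end{equation}
and set $F_{a,a}:=1$. Thus $F_{a,b}(\mu)=F_{[a,b]}(s)$ for the soft ranking that agrees with the identity ranking except that $s(i,i+1)=\mu_i$. One can think of $\mu_i$ as the doubt about positions $i$ and $i+1$, and of $\Lambda_{a,b}$ as the rate at which the block resolves these doubts. For a pair, $\Lambda_{i,i+1}(\mu)=h(\mu_i)$. Define
\begin{equation}\label{eq:J}
J_\kappa:=\min_{\substack{\mu_0,\dots,\mu_{K-1}\in[0,1/2]\\ \mu_0+\dots+\mu_{K-1}=1}}\ \max\Big\{h(\mu_0),\ \max_{[a,b]\text{ admissible}}\Lambda_{a,b}(\mu)\Big\}.
\end{equation}
Lemma~\ref{lem:basic} shows that $0<J_\kappa\le h(1/2)$. Hence there is a unique $\alpha_\kappa\in(0,1/2]$ with $h(\alpha_\kappa)=J_\kappa$.

\head{The Policy.} \textsc{Block Verification} (\textsc{BV}) keeps a list $\pi(1),\dots,\pi(K)$ of the items, best first. It assigns a total doubt of at least $1-\alpha_\kappa$ to the adjacent pairs, placing the most on those with the smallest vote margins. It then displays a shortest block that resolves the doubt at rate at least $J_\kappa$. Algorithm~\ref{alg:BV} gives the details.

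\begin{algorithm}[ht]
\caption{Block Verification (\textsc{BV})}\label{alg:BV}
\textbf{Input:} $\alpha=\alpha_\kappa$ and an arbitrary initial list $\pi$.\\
\textbf{Output:} The ranking $\pi^{-1}$, whenever the policy is stopped.
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE (\emph{Weigh.}) Let $g_i=w_{t-1}(\pi(i),\pi(i+1))-w_{t-1}(\pi(i+1),\pi(i))$. Let $\mu_i$ be the projection of $\frac12+\frac{\lambda-g_i}{2\beta_t}$ onto $[0,1]$, using the least $\lambda\ge0$ for which $\sum_{i=1}^{K-1}\mu_i\ge1-\alpha$.
\STATE (\emph{Reorder.}) If $\lambda=0$, replace $\pi$ by a list whose margins $g_i$ are all nonnegative, and recompute $\mu$ and $\lambda$.
\STATE (\emph{Display.}) Find a shortest admissible block $[a,b]$ with $\Lambda_{a,b}(\mu)\ge h(\alpha)$. Display $\{\pi(a),\dots,\pi(b)\}$ and record the choice.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A list with nonnegative adjacent margins always exists, by the usual construction of a Hamiltonian path in a tournament. Insert the items one at a time, each just before the first listed item against which its margin is nonnegative, or last if there is none. Lemma~\ref{lem:block} shows that the required block always exists. A round takes $O(K^2)$ arithmetic operations and evaluations of elementary functions.

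\subsection{Theoretical Analysis of \textsc{BV}}\label{sec:analysis}

\begin{theorem}[Error probability of \textsc{BV}]\label{thm:upper}
For every $f\in\Mp$ and every $T\ge1$, the ranking held by \textsc{BV} in round $T$ is wrong with probability at most
\[
\exp\Big(-J_\kappa T+\tfrac12K\sqrt{\kappa T}\,\log\tfrac1p\Big).
\]
\end{theorem}

\noindent\textbf{Information-Theoretic Lower Bound.} No policy has a larger exponent, even if it knows $T$ and knows that the instance is OA.

\begin{theorem}[Lower bound for full-ranking identification]\label{thm:lower}
For every $T\ge1$ and every policy with capacity $\kappa$, there is an OA instance on which the reported ranking is wrong with probability at least
\[
\frac1K\exp\Big(-J_\kappa T-3\sqrt{KT}\,\log\tfrac1p\Big).
\]
\end{theorem}

The proofs are in Appendices~\ref{app:BV} and~\ref{app:lower}. Together, the two theorems give our main conclusion:
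\begin{equation}\label{eq:main}
\lim_{T\to\infty}-\frac1T\log\Erank_\kappa(T)=J_\kappa\qquad\text{for all }2\le\kappa\le K\text{ and }p\in(0,1).
\end{equation}

\begin{remark}
The proof of Theorem~\ref{thm:upper} uses separability one round at a time. The bound therefore still holds if each customer has a different preference in $\Mp$, chosen adversarially given the past, provided all of them share one ranking.\hfill$\diamond$
\end{remark}

\subsection{The Exponent for Unrestricted Displays}\label{sec:explicit}

The rates $\Lambda_{a,b}$ are concave, so~\eqref{eq:J} is not a convex program. It can nevertheless be solved when $\kappa=K$. Let
\[
q(x,y):=(1-p^{x})(1-p^{1+y-x}).
\]
Given $\omega\in(0,1/2]$, set $m_0=\omega$. For $j\ge1$, let $m_j$ be the unique solution in $(0,\omega)$ of
\begin{equation}\label{eq:m}
(1+p)\,q(m_j,m_{j-1})=q(\omega,0),
\end{equation}
which is a quadratic equation in $p^{m_j}$. Finally, define
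\[
\Theta_K(\omega):=\max_{d\in\{1,\dots,\lfloor K/2\rfloor\}}\big\{d\,\omega+m_1+\dots+m_{K-2d}\big\}.
\]

\begin{theorem}[Explicit exponent]\label{thm:explicit}
The equation $\omega+\Theta_K(\omega)=1$ has exactly one solution in $\big(0,\frac1{1+\lfloor K/2\rfloor}\big]$. This solution is $\alpha_K$, so that $J_K=h(\alpha_K)$.
\end{theorem}

The proof is in Appendix~\ref{app:explicit}. It exhibits a minimizer of~\eqref{eq:J} made of $d-1$ isolated pairs, each with weight $\alpha_K$, and one block with weights $m_{K-2d},\dots,m_1,m_0$. For example, $\alpha_3$ is the root in $(1/3,1/2)$ of
\[
(1+p)(1-p^{1-2\alpha})(1-p^{3\alpha})=(1-p^{\alpha})(1-p^{1-\alpha}).
\]
Both extreme values of $d$ occur.

\begin{corollary}[Two regimes]\label{cor:regimes}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item Let $K\ge4$ be even and suppose that $(1+p^{1/(K+2)})(1-p^{K/(K+2)})\le1-p^2$. Then $d=K/2$ is optimal and $J_K=h\big(\frac2{K+2}\big)$.
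\item Fix $p$. For all large $K$, the choice $d=1$ is optimal, and $J_K/\JOA=1+O(1/K)$.
\end{enumerate}
\end{corollary}

For each $K$, the condition in (i) holds once $p$ is close enough to one. At $p=0.9$, one of the values used in the experiments of \citet{YF}, it holds for all even $K\le36$.

\subsection{Discussion: Comparison with Fixed Confidence}\label{sec:discussion}

The term $h(\mu_0)$ in~\eqref{eq:J} has a simple interpretation. A fixed-confidence policy pays to confirm $K-1$ adjacent pairs. A fixed-budget policy must also be prepared for the evidence on one pair to collapse near the end. The weight $\mu_0$ is the share of the budget held back for this event.

The structure of the solution also differs. Under fixed confidence, the nested displays $\{n,\dots,K\}$ support an optimal allocation for every $p$ \citep{YF}. Under a fixed budget, these displays are all binding when $d=1$. When the noise is high, concavity makes it more damaging to concentrate the doubt on every other pair.

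By Corollary~\ref{cor:regimes}(i), the ratio $J_K/\JOA$ tends to $(K/(K+2))^2$ as $p\uparrow1$ for even $K$. With four very similar items, a hard budget thus needs asymptotically $9/4$ times the expected sample size of a sequential policy with the same error probability. By part (ii), this premium vanishes as $K$ grows.

\section{The Learning-to-Select (Best-Item Identification) Problem}

In this section $\kappa=K$. We apply the same design with a candidate best item in place of a candidate list.

\subsection{The \textsc{Leader Verification} Algorithm}

Let $\nu_j(s):=\min_{i\ne j}s(i,j)$, which measures the claim of item $j$ to be best. Define
\begin{equation}\label{eq:Ca}
\alpha:=\frac12-\frac{\sqrt p}{8},\qquad\rho:=e^{-h(\alpha)},\qquad C(a):=\Big\{s:\sum_{j\ne a}\nu_j(s)\ge1-\alpha\Big\}.
\end{equation}
Each $\nu_j$ is concave, so $C(a)$ is convex. Minimizing $\Psi_t$ over $C(a)$ is a convex quadratic program with $O(K^2)$ variables and constraints. \textsc{Leader Verification} (\textsc{LV}), stated in Algorithm~\ref{alg:LV}, solves at most two such programs per round.

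\begin{algorithm}[ht]
\caption{Leader Verification (\textsc{LV})}\label{alg:LV}
\textbf{Input:} An arbitrary initial leader $a$.\\
\textbf{Output:} The current leader, whenever the policy is stopped.
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE (\emph{Weigh.}) Let $s$ minimize $\Psi_t$ over $C(a)$.
\STATE (\emph{Switch.}) If $\nu_b(s)>1-\alpha$ for some $b\ne a$, set $a\leftarrow b$ and recompute $s$.
\STATE (\emph{Search.}) Find $S$ with $F_S(s)\le\rho Z_{|S|}$. Try all pairs and triples first. If these fail, round $s$ to a ranking and try the sets formed by its $n$ best items, $n\le K$.
\STATE (\emph{Prune.}) While some $A\subseteq S$ violates~\eqref{eq:safe}, set $S\leftarrow S\setminus A$.
\STATE Display $S$ and record the choice.
\ENDFOR
\end{algorithmic}
\end{algorithm}

To test~\eqref{eq:safe}, it suffices to check, for each $k$, the $k$ items with the smallest values of $r_s(\cdot|S)$.

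\subsection{Theoretical Analysis of \textsc{LV}}

\begin{theorem}[Best-item identification]\label{thm:select}
\textsc{LV} is well defined. For every $f\in\Mp$ and $T\ge1$, its leader in round $T$ is wrong with probability at most
\[
\exp\Big(-\big(1-\tfrac{\sqrt p}{16}\big)h(\tfrac12)\,T+\tfrac12K\sqrt{KT}\,\log\tfrac1p\Big).
\]
Conversely, $\Esel_K(T)\ge\frac1K\exp\big(-h(\frac12)T-3\sqrt{KT}\log\frac1p\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:LV}. In particular, adding any number of items to a two-item problem lowers the optimal exponent by less than $6.25\%$.

\section{Extension: Selection from Pairwise Displays}

Large displays are essential to Theorem~\ref{thm:select}. With pairs only, selecting is exactly as hard as ranking.

\begin{corollary}[Pairwise displays]\label{cor:pairs}
Let $\kappa=2$ and $1\le k<K$. The minimax exponent for identifying the set of the $k$ best items equals $J_2=h(1/K)$. It is attained by \textsc{BV} with $\alpha=1/K$.
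\end{corollary}

The proof is in Appendix~\ref{app:lower}. In this case \textsc{BV} displays any adjacent pair with $\mu_i\ge1/K$. It does not use $p$, and is therefore optimal for all noise levels simultaneously. When each comparison is wrong with probability $\varepsilon=p/(1+p)$, the exponent is
\[
-\log\big(\varepsilon^{1/K}(1-\varepsilon)^{1-1/K}+\varepsilon^{1-1/K}(1-\varepsilon)^{1/K}\big).
\]

\section{Conclusions and Future Work}

We have found the minimax fixed-budget exponent for ranking from choice-based feedback at every capacity, together with an efficient policy that attains it at all budgets at once. We have also shown that, with unrestricted displays, the best-item exponent barely depends on the number of items.

Three questions remain. The first is the exact best-item exponent for $\kappa\ge3$. The second is an explicit solution of~\eqref{eq:J} for $2<\kappa<K$. The third is the true order of the remainder. Our bounds hold for every $T$, but their $\sqrt T$ terms are negligible only when $T$ is large relative to a polynomial in $K$.

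\begin{thebibliography}{99}\small
\bibitem[Berlekamp(1964)]{Berlekamp} Berlekamp ER (1964) \emph{Block Coding with Noiseless Feedback}. PhD thesis, MIT.
\bibitem[Degenne(2023)]{Degenne} Degenne R (2023) On the existence of a complexity in fixed budget bandit identification. \emph{Conference on Learning Theory}.
\bibitem[Feige et~al.(1994)]{Feige} Feige U, Raghavan P, Peleg D, Upfal E (1994) Computing with noisy information. \emph{SIAM J. Comput.} 23(5):1001--1018.
\bibitem[Feng et~al.(2022)]{FCR} Feng Y, Caldentey R, Ryan CT (2022) Robust learning of consumer preferences. \emph{Oper. Res.} 70(2):918--962.
\bibitem[Goldberger(2026)]{Goldberger} Goldberger M (2026) Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
\bibitem[Gu and Xu(2023)]{GuXu} Gu Y, Xu Y (2023) Optimal bounds for noisy sorting. arXiv:2302.12440.
\bibitem[Hayashi(2009)]{Hayashi} Hayashi M (2009) Discrimination of two channels by adaptive methods and its application to quantum system. \emph{IEEE Trans. Inform. Theory} 55(8):3807--3820.
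\bibitem[Jain(2001)]{Jain} Jain K (2001) A factor 2 approximation algorithm for the generalized Steiner network problem. \emph{Combinatorica} 21(1):39--60.
\bibitem[Komiyama et~al.(2025)]{KJH} Komiyama J, Jang K, Honda J (2025) Rate-optimal design for anytime best arm identification. arXiv:2510.23199.
\bibitem[Komiyama et~al.(2022)]{KTH} Komiyama J, Tsuchiya T, Honda J (2022) Minimax optimal algorithms for fixed-budget best arm identification. \emph{Advances in Neural Information Processing Systems}.
\bibitem[Nitinawarat et~al.(2013)]{NAV} Nitinawarat S, Atia GK, Veeravalli VV (2013) Controlled sensing for multihypothesis testing. \emph{IEEE Trans. Automat. Control} 58(10):2451--2464.
\bibitem[Shalev-Shwartz(2012)]{Shalev} Shalev-Shwartz S (2012) Online learning and online convex optimization. \emph{Found. Trends Mach. Learn.} 4(2):107--194.
\bibitem[Vijayan(2025)]{Vijayan} Vijayan S (2025) Towards minimax optimal algorithms for active simple hypothesis testing. arXiv:2504.19014.
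\bibitem[Yang and Feng(2023)]{YF} Yang J, Feng Y (2023) Learning to select and rank from choice-based feedback: A simple nested approach. arXiv:2307.09295, version of August 2026.
\bibitem[Zhu et~al.(2023)]{Zhu} Zhu B, Wang Z, Ghaddar N, Jiao J, Wang L (2023) On the optimal bounds for noisy computing. arXiv:2306.11951.
\end{thebibliography}

\appendix

\section{A Common Error Bound}\label{app:common}

Both policies are analyzed through the following result.

\begin{proposition}\label{prop:master}
Associate with each possible answer $a$ a compact convex set $C(a)$ of soft rankings that contains every ranking under which $a$ is wrong. Consider a policy that starts with an answer $a_0$. In round $t$, before observing $X_t$, it chooses an answer $a_t$ and a display $S_t$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item $a_t=a_{t-1}$ unless the minimizer of $\Psi_t$ over the whole cube lies in $C(a_{t-1})$;
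\item $S_t$ is $\rho$-safe for the minimizer $s_t$ of $\Psi_t$ over $C(a_t)$.
\end{enumerate}
Then $\PP_f(a_T\text{ is wrong})\le\rho^Tp^{-K\sqrt{\kappa T}/2}$ for every $f\in\Mp$ and $T\ge1$.
\end{proposition}

We need one lemma, which explains Definition~\ref{def:safe}.

\begin{lemma}\label{lem:safe}
If $S$ is $\rho$-safe for $s$, then $\sum_{x\in S}f(x|S)\,p^{r_s(x|S)-r_{\sigma_f}(x|S)}\le\rho$ for every $f\in\Mp$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:master}]
Write $\ell_t(s)=r_s(X_t|S_t)$ and $R(s)=\sum_{i<j}(s(i,j)-\frac12)^2$. Then $\Psi_t=\sum_{u<t}\ell_u+\beta_tR$ and $0\le R\le K^2/8$.

\head{Step 1 (A pathwise bound).} Let $\Phi_t=\min_{C(a_t)}(\Psi_t+\ell_t)$ and $\Phi_0=0$. By (i), and because $\beta_t$ increases,
\[
\Psi_t(s_t)\ge\min_{C(a_{t-1})}\Psi_t\ge\Phi_{t-1}.
\]
For $s\in C(a_t)$, first-order optimality gives $\Psi_t(s)\ge\Psi_t(s_t)+\beta_t\|s-s_t\|_2^2$. The affine function $\ell_t$ involves at most $\kappa$ coordinates, each with coefficient $\pm1$. Hence $\ell_t(s)\ge\ell_t(s_t)-\sqrt\kappa\,\|s-s_t\|_2$. Adding these inequalities and minimizing over $\|s-s_t\|_2$ gives
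\[
\Phi_t\ge\Phi_{t-1}+\ell_t(s_t)-\frac{\kappa}{4\beta_t}.
\]
If $a_T$ is wrong, then $\sigma_f\in C(a_T)$, so $\Phi_T\le\sum_{t\le T}\ell_t(\sigma_f)+\beta_TK^2/8$. On this event,
\[
Y_T:=\sum_{t\le T}\big(\ell_t(s_t)-\ell_t(\sigma_f)\big)\le\frac{\beta_TK^2}8+\sum_{t\le T}\frac\kappa{4\beta_t}\le\frac{K\sqrt{\kappa T}}2,
\]
where we used $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.

\head{Step 2 (Its probability).} By (ii) and Lemma~\ref{lem:safe}, $\rho^{-t}p^{Y_t}$ is a supermartingale under $\PP_f$. Thus $\E_f[p^{Y_T}]\le\rho^T$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
List $S$ as $x_1,\dots,x_n$ in the order $\sigma_f$. Put $c_k=f(x_k|S)p^{1-k}$ and $c_{n+1}=0$. Separability gives $c_k\ge c_{k+1}$. Summation by parts yields
\[
\sum_{k}c_kp^{r_s(x_k|S)}=\sum_k(c_k-c_{k+1})\sum_{j\le k}p^{r_s(x_j|S)}\le\rho\sum_k(c_k-c_{k+1})Z_k=\rho\sum_kc_kp^{k-1}=\rho.\qedhere
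\]
\end{proof}

\section{Analysis of Block Verification}\label{app:BV}

In this appendix $\alpha=\alpha_\kappa$ and $\rho=e^{-h(\alpha)}=e^{-J_\kappa}$. We first state two lemmas.

\begin{lemma}\label{lem:basic}
Let $\mu\in[0,1/2]^{K-1}$ and $a\le k<b$.
\begin{enumerate}[label=(\roman*),nosep]
\item $F_{a,b}$ is strictly decreasing in $\mu_k$.
\item If $\mu_k=0$, then $F_{a,b}=F_{a,k}+p^{k+1-a}F_{k+1,b}$.
\end{enumerate}
Moreover, $h(1/K)\le J_\kappa\le h(1/2)$.
\end{lemma}

\begin{lemma}\label{lem:block}
Let $s$ be a soft ranking, $\pi$ a list, and $\mu_i=s(\pi(i),\pi(i+1))$. Suppose that $\max_i\mu_i\le1-\alpha\le\sum_i\mu_i$. Then some admissible block satisfies $\Lambda_{a,b}(\mu)\ge h(\alpha)$. For any shortest such block, the display $\{\pi(a),\dots,\pi(b)\}$ is $\rho$-safe for $s$.
\end{lemma}

Lemma~\ref{lem:block} assumes nothing about $s$ on nonadjacent pairs. This is why \textsc{BV} computes only $K-1$ weights.

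\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We apply Proposition~\ref{prop:master} with
\[
C(\pi)=\Big\{s:\sum_{i=1}^{K-1}s(\pi(i),\pi(i+1))\ge1-\alpha\Big\}.
\]
Every ranking other than $\pi^{-1}$ reverses an adjacent pair of $\pi$, and so lies in $C(\pi)$.

The function $\Psi_t$ is a sum over pairs. The pair in positions $i,i+1$ contributes $g_i\mu_i+\beta_t(\mu_i-\frac12)^2$ plus a constant. By the Karush--Kuhn--Tucker conditions, the weights computed by \textsc{BV} are the adjacent coordinates of the minimizer of $\Psi_t$ over $C(\pi)$, and $\lambda$ is the multiplier. The list changes only when $\lambda=0$, in which case this minimizer is also the minimizer over the cube. This verifies condition (i).

After the reordering step there are two possibilities. Either $\lambda>0$ and $\sum_i\mu_i=1-\alpha$, or $\lambda=0$ and all $g_i\ge0$, which gives $\mu_i\le1/2$. In both cases $\max_i\mu_i\le1-\alpha$. Lemma~\ref{lem:block} verifies condition (ii).
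\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
In~\eqref{eq:F}, let $e$ and $e'$ be the exponents belonging to positions $k$ and $k+1$. Then $e'-e\ge1-2\mu_k$ and $\partial F_{a,b}/\partial\mu_k=(p^e-p^{e'})\log p$. This is negative for $\mu_k<1/2$, proving (i). Part (ii) follows directly from~\eqref{eq:F}.

Every feasible vector in~\eqref{eq:J} has an entry in $[1/K,1/2]$, so $J_\kappa\ge h(1/K)$. Now take $\mu_0=\mu_1=1/2$ and all other entries zero. Then $\Lambda_{a,b}=0$ for $a\ge2$, and $F_{1,b}=2\sqrt p+(Z_b-Z_2)\ge e^{-h(1/2)}Z_b$. Hence $J_\kappa\le h(1/2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Relabel the items so that $\pi(i)=i$. Say that an admissible block \emph{qualifies} if $F_{a,b}\le\rho Z_{b-a+1}$.

The pair $[i,i+1]$ qualifies exactly when $\mu_i\in[\alpha,1-\alpha]$. Such a pair is safe, because its two singletons satisfy
\[
\max\{p^{\mu_i},p^{1-\mu_i}\}\le p^\alpha=\frac{p^\alpha+p^{1+\alpha}}{1+p}\le\rho.
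\]
We may therefore assume that $\mu_i<\alpha\le1/2$ for all $i$.

\head{Step 1 (A block qualifies).} Suppose that $\Lambda_{a,b}(\mu)<J_\kappa$ for every admissible block. If $\sum_i\mu_i=1-\alpha$, increase one coordinate slightly. If $\sum_i\mu_i>1$, scale $\mu$ down until its sum is one. By continuity and Lemma~\ref{lem:basic}(i), respectively, the strict inequalities persist. Now $\mu_0:=1-\sum_{i\ge1}\mu_i$ lies in $[0,\alpha)$. We have a feasible point of~\eqref{eq:J} with value below $J_\kappa$, a contradiction.

\head{Step 2 (Nonadjacent pairs can only help).} Let $S=[a,b]$ be a shortest qualifying block, and let $n=|S|$. Let $e_1,\dots,e_n$ be the exponents in~\eqref{eq:F}, in order. Let $y_1\le\dots\le y_n$ be the sorted values of $r_s(\cdot|S)$. Both sequences sum to $\binom n2$. For $1\le k<n$ we have $\sum_{j\le k}e_j=\binom k2+\mu_{a+k-1}$. For $A\subset S$ with $|A|=k$,
\[
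\sum_{x\in A}r_s(x|S)=\binom k2+\sum_{x\in A,\ x'\in S\setminus A}s(x,x').
\]
If $A=\{a,\dots,a+k-1\}$, the last sum contains the term $\mu_{a+k-1}$. Otherwise some $i\in S\setminus A$ has $i+1\in A$, and the sum contains $1-\mu_i\ge\frac12\ge\mu_{a+k-1}$. Thus every partial sum of $y_j-e_j$ is nonnegative. Since $p^{y_j}$ is positive and nonincreasing in $j$, convexity and summation by parts give
\begin{equation}\label{eq:major}
\sum_{j\le k}\big(p^{e_j}-p^{y_j}\big)\ge\log\tfrac1p\sum_{j\le k}p^{y_j}(y_j-e_j)\ge0\qquad(k\le n).
\end{equation}

\head{Step 3 (Safety).} Let $1\le k<n$. Comparing terms in~\eqref{eq:F} gives $\sum_{j>k}p^{e_j}\ge p^kF_{a+k,b}$. Also $F_{a+k,b}\ge\rho Z_{n-k}$, because no shorter block qualifies and $F_{b,b}=1$. Therefore
\[
\sum_{j\le k}p^{e_j}\le\rho Z_n-\rho p^kZ_{n-k}=\rho Z_k.
\]
The same bound holds for $k=n$ because $S$ qualifies. By~\eqref{eq:major}, $\sum_{j\le k}p^{y_j}\le\rho Z_k$ for all $k$, which is~\eqref{eq:safe}.
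\end{proof}

\section{Lower Bounds}\label{app:lower}

All our lower bounds follow from one proposition.

\begin{proposition}\label{prop:lower}
Let $\sigma_0,\dots,\sigma_N$ be rankings, $1\le N<K$, such that the correct answer under $\sigma_0$ is wrong under each of the others. Let $(\mu_0,\dots,\mu_N)$ be a probability vector with $\mu_0\le1/2$, and let $0<\rho\le e^{-h(\mu_0)}$. Put $s=\sum_i\mu_i\sigma_i$, a convex combination of vertices of the cube. Suppose that for every display $S$:
\begin{enumerate}[label=(\roman*),nosep]
\item $F_S(s)\ge\rho Z_{|S|}$;
\item for each $i\ge1$, the orders that $\sigma_0$ and $\sigma_i$ induce on $S$ either agree or differ by exchanging two consecutive items $x,y$, and in the latter case $r_s(x|S)\le r_s(y|S)$, where $x$ is the item that $\sigma_0$ prefers.
\end{enumerate}
Then every policy with budget $T$ errs with probability at least $\rho^Tp^{3\sqrt{KT}}/K$ on one of the instances $f^{\mathrm{OA}}_{\sigma_i}$.
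\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\sigma_0$ be the identity ranking, and let $\sigma_i$ exchange items $i$ and $i+1$. Let $(\mu_0,\dots,\mu_{K-1})$ attain the minimum in~\eqref{eq:J}, and put $\rho=e^{-J_\kappa}$.

Split a display $S$ into maximal runs of consecutive integers, $[a_1,b_1],[a_2,b_2],\dots$, in increasing order and of sizes $n_1,n_2,\dots$. Each run is a singleton or an admissible block, so
\[
F_S(s)=\sum_lp^{n_1+\dots+n_{l-1}}F_{a_l,b_l}(\mu)\ge\rho\sum_lp^{n_1+\dots+n_{l-1}}Z_{n_l}=\rho Z_{|S|}.
\]
The rankings $\sigma_0$ and $\sigma_i$ differ on $S$ only if $i,i+1\in S$. In that case $r_s(i+1|S)-r_s(i|S)\ge1-2\mu_i\ge0$. Proposition~\ref{prop:lower} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pairs}]
For $\kappa=2$, the objective of~\eqref{eq:J} is $\max_{i\ge0}h(\mu_i)$, so $J_2=h(1/K)$. A correct ranking gives the correct set, so Theorem~\ref{thm:upper} proves achievability.

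For the converse, let $\sigma_0$ be the identity. Form $K-1$ alternatives by moving one item $j>k$ to position $k$, or one item $i<k$ to position $k+1$. Each changes the set of the $k$ best items. The first kind reverses the pairs $\{x,j\}$ with $k\le x<j$. The second reverses the pairs $\{i,y\}$ with $i<y\le k+1$. No pair is reversed by two alternatives. With all weights equal to $1/K$, we therefore have $s(x,y)\in\{0,1/K\}$ for $x<y$. Proposition~\ref{prop:lower} applies with $\rho=e^{-h(1/K)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We bound the sum of the $N+1$ error probabilities from below. By conditioning on its random seed, we may assume that the policy is deterministic. Let $\PP_i$ be the law of the history under $f^{\mathrm{OA}}_{\sigma_i}$, and let $(\mathcal F_t)$ be the natural filtration. Define
\[
G_i(t)=\sum_{u\le t}\big(r_{\sigma_i}(X_u|S_u)-r_{\sigma_0}(X_u|S_u)\big),\qquad G(t)=\min_{i\ge1}G_i(t),\qquad\theta=1-\mu_0.
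\]
On $\mathcal F_t$ we have $d\PP_i/d\PP_0=p^{G_i(t)}$. Let $A$ be the event that the policy reports the answer that is correct under $\sigma_0$. The sum of the error probabilities is at least
\begin{equation}\label{eq:sumerr}
\PP_0(A^c)+\sum_{i\ge1}\PP_i(A)\ge\E_0\big[\min\{1,p^{G(T)}\}\big]=\E_0\big[p^{G(T)_+}\big].
\end{equation}

\head{Step 1 (One alternative).} Let $W_n$ be a sum of $n$ independent steps, each equal to $+1$ with probability $\frac1{1+p}$ and to $-1$ otherwise. Put $U_n(g)=\E[p^{(g+W_n)_+}]$. The process $p^{g+W_n}$ is a martingale and $\min\{1,\cdot\}$ is concave, so $U_n(g)\le U_{n-1}(g)$.

Under $\PP_0$ and given the past, condition (ii) shows that the next increment of $G_i$ is a step of this walk with some probability $c$, and is zero otherwise. Since $cU_n(g)+(1-c)U_{n-1}(g)\ge U_n(g)$, the process $U_{T-t}(G_i(t))$ is a $\PP_0$-submartingale. Let $\tau\le T$ be a stopping time. Applying optional stopping to an index that attains $G(\tau)$ gives
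\begin{equation}\label{eq:stop}
\E_0\big[p^{G(T)_+}\mid\mathcal F_\tau\big]\ge U_{T-\tau}(G(\tau)).
\end{equation}

To bound $U_n$, tilt the steps so that $+1$ and $-1$ have probabilities proportional to $p^\theta$ and $p^{1-\theta}$. The normalizing factor per step is $e^{-h(\theta)}=e^{-h(\mu_0)}\ge\rho$. A tilted step has variance at most one and mean $-v$, where $v\in[0,1)$ because $\theta\ge1/2$. Write $\E'$ for the tilted expectation. Using $x_+-\theta x\le|x|$ and Jensen's inequality,
\begin{equation}\label{eq:U}
U_n(g)\ge\rho^np^{\theta g}\,\E'\big[p^{(g+W_n)_+-\theta(g+W_n)}\big]\ge\rho^n\,p^{\theta g+|g-vn|+\sqrt n}.
\end{equation}

\head{Step 2 (All alternatives).} Let $\QQ$ be the law of the history when customers choose $x$ from $S$ with probability $p^{r_s(x|S)}/F_S(s)$. By (i),
\begin{equation}\label{eq:dQ}
\frac{d\PP_0}{d\QQ}\Big|_{\mathcal F_\tau}=p^{-\sum_{i\ge1}\mu_iG_i(\tau)}\prod_{u\le\tau}\frac{F_{S_u}(s)}{Z_{|S_u|}}\ge\rho^\tau p^{-\theta G(\tau)}.
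\end{equation}
Combining~\eqref{eq:stop}--\eqref{eq:dQ} and applying Jensen's inequality again,
\begin{equation}\label{eq:combine}
\E_0\big[p^{G(T)_+}\big]\ge\rho^T\,p^{\sqrt T+\E_\QQ|G(\tau)-v(T-\tau)|}.
\end{equation}

\head{Step 3 (The switching time).} Let $\tau$ be the first $t\le T$ with $G(t)\ge v(T-t)$, and let $\tau=T$ if there is none. The process $G(t)-v(T-t)$ starts at or below zero and rises by at most $2$ per round. Hence
\[
|G(\tau)-v(T-\tau)|\le2+G(\tau)_-.
\]
By (ii), each $G_i$ is a $\QQ$-submartingale with increments in $[-1,1]$. Its Doob decomposition gives a martingale $L_i\le G_i$ with $L_i(0)=0$ and $\E_\QQ[L_i(\tau)^2]\le T$. Therefore
\[
\E_\QQ[G(\tau)_-]\le\Big(\sum_{i\ge1}\E_\QQ[L_i(\tau)^2]\Big)^{1/2}\le\sqrt{(K-1)T}.
\]
The exponent of $p$ in~\eqref{eq:combine} is thus at most $(3+\sqrt{K-1})\sqrt T\le3\sqrt{KT}$. By~\eqref{eq:sumerr}, one of the at most $K$ error probabilities is as large as claimed.
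\end{proof}

\section{Proofs for Section~\ref{sec:explicit}}\label{app:explicit}

\subsection{Preliminaries}

Fix $\omega\in(0,1/2]$. In this appendix $\rho=e^{-h(\omega)}$ and $\gamma=1-\rho=q(\omega,0)/(1+p)$. The partial derivatives of $q$ are
\[
\partial_xq=\log\tfrac1p\,\big(p^x-p^{1+y-x}\big),\qquad\partial_yq=\log\tfrac1p\,(1-p^x)\,p^{1+y-x}.
\]
So on $[0,1/2]^2$, the function $q$ is strictly increasing in $x$ and nondecreasing in $y$. For $y\in[0,\omega]$ we have $q(0,y)=0$ and $q(\omega,y)>\gamma$. Hence there is a unique $\varphi(y)\in(0,\omega)$ with $q(\varphi(y),y)=\gamma$, and it is continuous in $(y,\omega)$. Write $\varphi^j$ for the $j$th iterate, and let
\[
M_k(y)=\varphi(y)+\dots+\varphi^k(y),\qquad M_0=0.
\]
Then $m_j=\varphi^j(\omega)$ and $\Theta_K=\max_d\{d\omega+M_{K-2d}(\omega)\}$.

Let $D_{a,b}(\mu)=F_{a,b}(\mu)-\rho Z_{b-a+1}$, which is convex in $\mu$. Call $\mu\in[0,1/2]^{K-1}$ \emph{feasible} if $D_{a,b}(\mu)\ge0$ for every block. Call a block \emph{tight} if $D_{a,b}(\mu)=0$. The constraint for $[i,i+1]$ says that $\mu_i\le\omega$. Let $V_K$ be the maximum of $\sum_i\mu_i$ over feasible $\mu$, and set $V_1=\Theta_1=0$.

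\begin{proposition}\label{prop:V}
If $\omega\le1/3$, or if $K\le3$ and $\omega<1/2$, then $V_K=\Theta_K$.
\end{proposition}

\begin{lemma}\label{lem:orbit}
Let $\omega\le1/3$.
\begin{enumerate}[label=(\roman*),nosep]
\item Each $M_k$ is nonincreasing, and $M_k(\omega)+M_l(\omega)\le M_{k+l}(\omega)$.
\item If $y_0,\dots,y_k\in[0,\omega]$ satisfy $y_j\le\varphi(y_{j-1})$ for all $j\ge1$, then $y_1+\dots+y_k\le M_k(y_0)$.
\end{enumerate}
\end{lemma}

\subsection{Proofs of Theorem~\ref{thm:explicit} and Corollary~\ref{cor:regimes}}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
For $K=2$, both the equation and~\eqref{eq:J} give $\alpha_2=1/2$. Let $K\ge3$. The continuous function $\omega+\Theta_K(\omega)$ tends to zero with $\omega$, and is at least one at $\omega=1/(1+\lfloor K/2\rfloor)$. So a solution $\omega$ exists. Any solution satisfies the hypothesis of Proposition~\ref{prop:V}: for $K\ge4$ it is at most $1/3$, and for $K=3$ it satisfies $2\omega=1-m_1<1$. Thus $V_K=1-\omega$.

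A vector attaining $V_K$, together with $\mu_0=\omega$, shows that $J_K\le h(\omega)$. If $J_K<h(\omega)$, a minimizer of~\eqref{eq:J} would have $\mu_0<\omega$ and $\sum_{i\ge1}\mu_i\le V_K$. Its entries would then sum to less than one. Hence $h(\omega)=J_K$, and every solution equals $\alpha_K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
(i) Let $\omega=2/(K+2)\le1/3$. Multiplying the assumed inequality by $(1-p^{\omega/2})/(1+p)$ gives $\gamma\le(1-p^{\omega/2})(1-p)$. Since $q(y,y)=(1-p^y)(1-p)$, the map $\varphi$ has a fixed point $y^*\le\omega/2$. Lemma~\ref{lem:orbit} gives $M_k(\omega)\le M_k(y^*)\le k\omega/2$. Therefore $d=K/2$ is optimal and $\omega+\Theta_K(\omega)=\omega+K\omega/2=1$.

(ii) Take $\omega=\alpha_K\le2/K$. Uniformly in $x,y\in[0,\omega]$, we have $q(x,y)=x(1-p)\log(1/p)\,(1+O(\omega))$. Hence $m_j=\frac\omega{1+p}(1+O(\omega))$, uniformly in $j$. For large $K$ every $m_j$ exceeds $\omega/2$, so $d=1$ is optimal. The equation $2\omega+M_{K-2}(\omega)=1$ then gives $\omega=(1+p)/K+O(K^{-2})$. Finally, $h(\omega)=\omega\,\frac{1-p}{1+p}\log\frac1p+O(\omega^2)$.
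\end{proof}

\subsection{Proofs of the Auxiliary Results}

\begin{proof}[Proof of Proposition~\ref{prop:V}]
Expanding~\eqref{eq:F} gives three identities:
\begin{align}
D_{a,b}&=pD_{a+1,b}+\gamma-q(\mu_a,\mu_{a+1})&&(a+1<b),\label{eq:left}\\
D_{a,b+1}&=D_{a,b}+p^{b-a}\big(p\gamma-p^{-\mu_{b-1}}q(\mu_b,\mu_{b-1})\big)&&(a<b),\label{eq:right}\\
D_{a,b}&=D_{a,c}+p^{c-a}\big(D_{c,b}-\gamma-(1-p^{\mu_c})(p^{-\mu_{c-1}}-1)\big)&&(a<c<b).\label{eq:touch}
\end{align}
By~\eqref{eq:left}, $p^aD_{a,b}-p^{a+1}D_{a+1,b}$ does not depend on $b>a+1$. Consequently, as functions of $\mu$,
\begin{equation}\label{eq:modular}
p^aD_{a,b}+p^{a'}D_{a',b'}=p^aD_{a,b'}+p^{a'}D_{a',b}\qquad(a\le a'<b\le b').
\end{equation}

\head{Step 1 ($V_K\ge\Theta_K$).} On $n\ge2$ positions, take $\mu=(m_{n-2},\dots,m_1,m_0)$. The last pair is tight, and~\eqref{eq:left} shows that every block $[a,n]$ is tight. Applying~\eqref{eq:modular} with $a'=b-1$ and $b'=n$ gives $p^aD_{a,b}=p^{b-1}D_{b-1,b}\ge0$. So this vector is feasible. By Lemma~\ref{lem:basic}(ii), joining feasible vectors with a zero weight between them preserves feasibility. Joining $d-1$ pairs and one block of $K-2d+2$ positions gives the sum $d\omega+M_{K-2d}(\omega)$.

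\head{Step 2 (Reduction to positive weights).} We prove $V_K\le\Theta_K$ by induction on $K$. The feasible set is compact. Its linear objective is therefore maximized at a feasible point $\mu$ that is an extreme point of its convex hull.

If $\mu_k=0$ for some $k$, then $V_K\le V_k+V_{K-k}\le\Theta_k+\Theta_{K-k}\le\Theta_K$. The last inequality is immediate when $k\in\{1,K-1\}$. Otherwise $K\ge4$, and it follows from Lemma~\ref{lem:orbit}(i). We may thus assume that $0<\mu_i\le\omega<1/2$ for every $i$.

The gradients of $D_{a,b}$ over the tight blocks span $\mathbb R^{K-1}$. Indeed, if $\xi\ne0$ were orthogonal to all of them, convexity would make both $\mu+\epsilon\xi$ and $\mu-\epsilon\xi$ feasible for small $\epsilon$. This contradicts extremality.

\head{Step 3 (Uncrossing).} Say that two blocks \emph{cross} if they intersect and neither contains the other. Two tight blocks cannot share exactly one position, since~\eqref{eq:touch} would give $D<0$ on their union. So~\eqref{eq:modular} applies to any two crossing tight blocks. It shows that their union and intersection are tight, and it gives a linear relation among the four gradients with nonzero coefficients.

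Let $\mathcal L$ be a maximal family of tight blocks, no two of which cross. We claim that its gradients span $\mathbb R^{K-1}$. If not, among the tight blocks whose gradients lie outside that span, choose one, $A$, that crosses the fewest members of $\mathcal L$. By maximality, $A$ crosses some $B\in\mathcal L$. Each member of $\mathcal L$ is disjoint from $B$, contained in $B$, or contains $B$. In each case, if it crosses $A\cup B$ or $A\cap B$, then it crosses $A$. The block $B$ itself crosses neither. Thus $A\cup B$ and $A\cap B$ cross fewer members than $A$ does, and their gradients lie in the span. By~\eqref{eq:modular}, so does the gradient for $A$, a contradiction. Hence $|\mathcal L|\ge K-1$.

\head{Step 4 (The family is a chain).} Under inclusion, $\mathcal L$ and the $K$ singletons form a forest in which every internal node has at least two children. With $K$ leaves and at least $K-1$ internal nodes, this forest must be a single binary tree.

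Suppose that a node $[a,b]$ has two children $[a,k]$ and $[k+1,b]$ that both belong to $\mathcal L$. Since $\mu_k>0$, Lemma~\ref{lem:basic} gives $D_{a,b}<D_{a,k}+p^{k+1-a}D_{k+1,b}=0$, which is impossible. So every internal node has a singleton child. It follows that $\mathcal L$ is a chain that starts from a pair $[c,c+1]$ and grows by one position at a time.

\head{Step 5 (Summing the weights).} The first pair is tight, so $\mu_c=\omega$. By~\eqref{eq:left}, extensions to the left give $\mu_i=\varphi(\mu_{i+1})$ for $i<c$. By~\eqref{eq:right}, extensions to the right give $q(\mu_i,\mu_{i-1})=p^{1+\mu_{i-1}}\gamma\le\gamma$ for $i>c$, and hence $\mu_i\le\varphi(\mu_{i-1})$. Lemma~\ref{lem:orbit} now yields
\[
\sum_i\mu_i\le\omega+M_{c-1}(\omega)+M_{K-1-c}(\omega)\le\omega+M_{K-2}(\omega)\le\Theta_K.
\]
For $K\le3$ there is at most one extension, and these inequalities hold without the lemma.
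\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:orbit}]
For $x,y\in[0,1/3]$ we have $p^{1+y-x}(2-p^x)\le p^{1+y-2x}\le p^x$. This says that $\partial_yq\le\partial_xq$. Hence $\varphi'=-\partial_yq/\partial_xq\in[-1,0]$. Since $M_k'=\varphi'\cdot(1+M_{k-1}'\circ\varphi)$, induction gives $M_k'\in[-1,0]$.

Thus $M_k$ is nonincreasing, and $M_{k+l}(\omega)=M_k(\omega)+M_l(m_k)\ge M_k(\omega)+M_l(\omega)$. This proves (i). Moreover, $y+M_{k-1}(y)$ is nondecreasing in $y$. By induction on $k$,
\[
y_1+\dots+y_k\le y_1+M_{k-1}(y_1)\le\varphi(y_0)+M_{k-1}(\varphi(y_0))=M_k(y_0).\qedhere
\]
\end{proof}

\section{Analysis of Leader Verification}\label{app:LV}

Here $\alpha$ and $\rho$ are as in~\eqref{eq:Ca}. Put $z=\sqrt p$, so that $1-2\alpha=z/4$, and define
\[
B_m:=\log\frac{m+z^{m+1}}{(m+1)z},\qquad m\ge1.
\]
Note that $B_1=h(1/2)$ and $\rho\ge e^{-B_1}=2z/(1+z^2)$.

\begin{lemma}\label{lem:B}
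The sequence $B_m$ is positive and nondecreasing. Moreover:
\begin{enumerate}[label=(\roman*),nosep]
\item $B_m\ge\frac m2(1-z)^2z^{m-2}$ for $m\ge2$;
\item $h(\alpha)\le2\alpha B_2$;
\item $h(\alpha)\ge(1-z/16)\,h(1/2)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:prefix}
If $s\in C(1)$ and $s(i,j)<\alpha$ for all $i<j$, then $F_{[n]}(s)\le\rho Z_n$ for some $2\le n\le K$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
We verify the conditions of Proposition~\ref{prop:master}. A ranking with best item $j\ne a$ has $\nu_j=1$, and so lies in $C(a)$.

\head{Step 1 (Switch).} If $\nu_b(s)>1-\alpha$ for some $b\ne a$, the constraint defining $C(a)$ is slack. By convexity, $s$ then minimizes $\Psi_t$ over the cube, which gives condition (i).

After the switching step, no item other than the leader has $\nu_j>1-\alpha$. To see this, suppose that after a switch to $b$, some $b'\ne b$ did. The recomputed point would also minimize $\Psi_t$ over the cube, and so would equal $s$ by strict convexity. But $\nu_b(s)+\nu_{b'}(s)\le s(b',b)+s(b,b')=1<2(1-\alpha)$.

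\head{Step 2 (Search).} If every pair fails the test, then no $s(i,j)$ lies in $[\alpha,1-\alpha]$, and rounding $s$ gives a tournament. Suppose that it has a cyclic triple $S$. The three values $r_s(\cdot|S)$ lie in $[\frac12,\frac32]$ and sum to $3$. By convexity,
\[
\frac{F_S(s)}{Z_3}\le\frac{z+z^2+z^3}{1+z^2+z^4}=\frac z{1-z+z^2}\le\frac{2z}{1+z^2}\le\rho.
\]
So if every triple fails as well, the tournament is a ranking. Its best item has $\nu_j>1-\alpha$, and is the leader by Step 1. After relabeling, Lemma~\ref{lem:prefix} shows that the search succeeds.

\head{Step 3 (Prune).} Suppose that $F_S(s)\le\rho Z_{|S|}$ and that $A$ violates~\eqref{eq:safe}. Then $S'=S\setminus A$ is nonempty. Since $r_s(x|S)\le r_s(x|S')+|A|$ for $x\in S'$,
\[
p^{|A|}F_{S'}(s)\le\sum_{x\in S'}p^{r_s(x|S)}<\rho\big(Z_{|S|}-Z_{|A|}\big)=\rho\,p^{|A|}Z_{|S'|}.
\]
Thus $F_{S'}(s)<\rho Z_{|S'|}$, which also rules out $|S'|=1$. Pruning therefore ends with a safe display, which gives condition (ii). Proposition~\ref{prop:master} and Lemma~\ref{lem:B}(iii) give the upper bound.

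\head{Step 4 (Lower bound).} Apply Proposition~\ref{prop:lower} to the identity and the ranking that exchanges items $1$ and $2$, with weights $(\frac12,\frac12)$ and with $e^{-B_1}$ in place of $\rho$. Let $\bar s$ be their average. If $S$ contains both items, they have equal values of $r_{\bar s}$, and $F_S(\bar s)=2z+Z_{|S|}-Z_2\ge e^{-B_1}Z_{|S|}$. Otherwise the two rankings agree on $S$ and $F_S(\bar s)=Z_{|S|}$. Both conditions of the proposition hold.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prefix}]
Write $\nu_n=\nu_n(s)$ and $d_n=\log\big(F_{[n]}(s)/(\rho Z_n)\big)$. Suppose, for a contradiction, that $d_n>0$ for all $2\le n\le K$.

\head{Step 1 (Adding one item).} Fix $2\le m<K$. Let $y_x=r_s(x|[m])$ and $H=F_{[m]}(s)$. For $t\in[0,\frac12]^m$, define
\[
\Gamma(t)=\sum_{x\le m}p^{y_x+t_x}+p^{m-\sum_xt_x}.
\]
This function is log-convex, and $F_{[m+1]}(s)=\Gamma(t^*)$ for $t^*_x=s(x,m+1)$.

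We claim that $\Gamma(t)\le\Gamma(0)=H+p^m$. By convexity, it suffices to consider $t=\frac12\mathbf 1_A$ with $|A|=k\ge1$. We have $\sum_{x\in A}y_x\le\binom k2+k(m-k)\le k(m-\frac k2)$. Jensen's inequality gives $\sum_{x\in A}p^{y_x}\ge kp^{m-k/2}$. Since $1-z^k\le k(1-z)$,
\[
\Gamma(t)-\Gamma(0)=-(1-z)\sum_{x\in A}p^{y_x}+(1-z^k)\,p^{m-k/2}\le0.
\]

Every coordinate of $t^*$ lies in $[\nu_{m+1},\frac12)$. So $t^*=(1-2\nu_{m+1})\,t+2\nu_{m+1}\cdot\frac12\mathbf 1$ for some $t\in[0,\frac12]^m$. Also $\Gamma(\frac12\mathbf 1)=zH+z^m$. Log-convexity and the claim give
\[
\log F_{[m+1]}(s)\le\log(H+p^m)-2\nu_{m+1}\log\frac{H+z^{2m}}{zH+z^m}.
\]
The last fraction increases with $H$. The $y_x$ have mean $(m-1)/2$, so $H\ge mz^{m-1}$, and the fraction is at least $e^{B_m}$.

Next, $H=e^{d_m}\rho Z_m$ with $d_m>0$. We have $Z_{m+1}\ge(m+1)z^m$ by the arithmetic--geometric mean inequality, and $\rho^{-1}-1\le(1-z)^2/(2z)$. Using Lemma~\ref{lem:B}(i) in the last step,
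\[
\log\frac{H+p^m}{\rho Z_{m+1}}\le d_m+\log\Big(1+\frac{p^m(\rho^{-1}-1)}{Z_{m+1}}\Big)\le d_m+\frac{z^{m-1}(1-z)^2}{2(m+1)}\le d_m+\frac{zB_m}{m(m+1)}.
\]
Combine these bounds and divide by $B_m$. Since $d_{m+1}>0$ and $B_{m+1}\ge B_m$,
\begin{equation}\label{eq:tele}
2\nu_{m+1}\le\frac{d_m}{B_m}-\frac{d_{m+1}}{B_{m+1}}+\frac z{m(m+1)}.
\end{equation}

\head{Step 2 (Summing).} Summing~\eqref{eq:tele} over $2\le m<K$ gives $2\sum_{n\ge3}\nu_n<d_2/B_2+z/2$. Since $\nu_2\le s(1,2)<\alpha$, concavity of $h$ and Lemma~\ref{lem:B}(ii) give
\[
d_2=h(\alpha)-h(s(1,2))\le h(\alpha)-h(\nu_2)\le(\alpha-\nu_2)\frac{h(\alpha)}\alpha\le2(\alpha-\nu_2)B_2.
\]
Hence $\sum_{n\ge2}\nu_n<\alpha+z/4=1-\alpha$, contradicting $s\in C(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:B}]
We have $ze^{B_m}=1-\frac{1-z^{m+1}}{m+1}$. This is nondecreasing in $m$, and $B_1>0$. Below we repeatedly use $1-e^{-x}\le x\le e^x-1$.

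(i) We have
\[
B_m\ge\frac{m+z^{m+1}-(m+1)z}{m+z^{m+1}}=(1-z)^2\,\frac{\sum_{k=0}^{m-1}(m-k)z^k}{m+z^{m+1}}.
\]
For $m\ge2$, the sum is at least $z^{m-2}\big(\frac{m(m+1)}2-1+z\big)\ge\frac m2z^{m-2}(m+z)$. The denominator is at most $m+z$.

(ii) We have $B_1\le(1-z)^2/(2z)$, and so
\[
B_2-B_1\ge1-\frac{3(1+z^2)}{2(2+z^3)}=\frac{(1-z)^2(1+2z)}{2(2+z^3)}\ge\frac{(1-z)^2}4\ge\frac z2B_1.
\]
Therefore $2\alpha B_2\ge(1-\frac z4)(1+\frac z2)B_1\ge B_1\ge h(\alpha)$.

(iii) Let $u=\log(1/z)$. Then $1-z=2\sqrt z\sinh(u/2)\ge u\sqrt z$, and $B_1\ge\frac{(1-z)^2}{1+z^2}\ge\frac{(1-z)^2}2$. Hence
\[
B_1-h(\alpha)=\log\cosh\frac{zu}4\le\frac{z^2u^2}{32}\le\frac{z(1-z)^2}{32}\le\frac z{16}B_1.\qedhere
\]
\end{proof}

\end{document}
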